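# Reversing the Gap: k-NN Search Can Beat Radius Search When Queries Resemble Their Neighbors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hashing methods answer a k-nearest neighbor (k-NN) query by calling a general-purpose radius search, and so inherit its exponents. We show that Euclidean k-NN search can be polynomially cheaper when the query resembles its own neighbors.

Our main result concerns a query held out at random from a point set whose k-NN graph has no large, nearly independent subset. For any c > 2 and γ > 0, we return c-approximate k-NN with one lookup per distance scale, from tables of n^{1+1/(c²−2c)+γ} buckets built in polynomial time. Radius search with one lookup requires n^{1+(2c²−1)/(c²−1)²−o(1)} cells. Our overhead exponent is smaller for all c ≥ 4 and is half as large as c → ∞. We prove that this factor of two is optimal for one lookup.

We also treat queries that have a continuous local density and only n^{o(1)} points within c times their k-NN distance, for c ≥ 3 and k above a constant. Exact k-NN search then reduces to radius search with any approximation factor below √(2c²−1). The balanced exponent falls from 1/(2c²−1) to 1/(4c²−3)+γ.

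## 1. INTRODUCTION

Finding the k points nearest to a query is a basic operation in retrieval and learning. In high dimensions, the main tool with provable guarantees is locality sensitive hashing (LSH) [12], which solves radius search. The time–space trade-off of radius search is known exactly in the list-of-points model of hashing. For indices that read a single memory cell, the space lower bound is unconditional [4].

Gao, Jagadish, Ooi and Wang [10] asked how much more k-NN search must cost. They assume that the density around a query is close to the density around its neighbors, and they store each point at a locally chosen radius. Their benchmark is an ideal radius search that is told the k-NN distance in advance.

We show that general-purpose radius search is not the limit under assumptions of this kind. Consider a cluster of points that are pairwise at distance r. A radius index protects a ball of radius r around each point. Yet every new member of the cluster lies within about r/√2 of its center. Hashing exponents scale with the squared radius, so protecting only this smaller ball would halve them.

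General data has no such centers. Neighborhoods overlap, their geometry is arbitrary, and the index sees only about k samples from each. We replace centers by a learned weighting of possible queries. An inequality for Gaussian mixtures shows that the badly served points near any badly served point have very little total weight. We can therefore raise all their weights by a polynomial factor at almost no cost, and a constant number of such steps repairs a location.

The contributions are as follows.

- We give an index for c-approximate k-NN, c > 2, with space exponent 1+1/(c²−2c)+γ and one lookup per scale. A random held-out query fails with probability at most Hσ+o(1). Here H is the number of scales, and σ is the largest fraction of the points that spans a subgraph of the k-NN graph with average degree below a certain constant. Nothing is assumed about dimension or separation (Sections 3–4.4).
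- We reduce exact k-NN search, for continuous and c-separated queries with c ≥ 3 and large enough k, to radius search with any factor below √(2c²−1). This improves the whole time–space trade-off for such queries (Section 4.5).
- We prove that one lookup needs space exponent 1+1/(c²−1) even when σ = o(1), and that no gain is possible without an assumption on the data. We also give a converse to the second reduction (Section 5).

## 2. PRELIMINARIES

Points lie in Euclidean space R^d, and B(x,t) is a closed ball. We use a real RAM with rounding and random sampling. Constants may depend on the fixed parameters c, γ and λ, and o(1) refers to n → ∞.

A *c-approximate radius search* with radius r returns a data point within cr of the query, with probability at least 2/3, whenever some data point is within r. We use two results of Andoni, Laarhoven, Razenshteyn and Waingarten [4].

**FACT 1.** *Suppose c²√ρ_q + (c²−1)√ρ_u ≥ √(2c²−1). Then c-approximate radius search takes space n^{1+ρ_u+o(1)} + O(dn) and query time n^{ρ_q+o(1)} + dn^{o(1)}. The balanced choice is ρ_q = ρ_u = 1/(2c²−1).*

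**FACT 2.** *Fix β ∈ (0,1). Draw n₀ uniform points of {±1}^d, where d = ω(log n₀). Form a query from a random one of them by flipping each coordinate with probability (1−β)/2. An index that finds this point with probability 2/3 by reading one cell of n₀^{o(1)} bits needs n₀^{1/β²−o(1)} cells.*

Our first query model follows the usual evaluation protocol, which [10] also uses.

**DEFINITION 1. (Held-out Query)** *Let X be any collection of n+1 points. The query q is a uniformly random member of X, and the index is built on the other n points. Write r_k(x) for the distance from x to its k-th nearest neighbor among the other points. A c-approximate answer consists of k distinct data points within c·r_k(q) of q.*

The *k-NN graph* of X has a directed edge from each point to each of its k nearest neighbors, with ties broken arbitrarily.

**DEFINITION 2. (Sparse Fraction)** *A subset F ⊆ X is L-sparse if at most L|F| edges of the k-NN graph have both ends in F. Let σ_L(X) be the maximum of |F|/|X| over all L-sparse subsets.*

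We will take L to be a constant. The quantity σ_L is large when a substantial part of the data has almost all its neighbors outside that part, as when many points surround a few hubs. A standard eigenvalue argument gives a sufficient condition for it to be small.

**LEMMA 1.** *If the k-NN graph is symmetric and its adjacency matrix A has least eigenvalue at least −θk, with θ ≥ 0, then σ_L(X) ≤ θ + L/k.*

PROOF. Let f be the indicator of a set F of density η. Splitting off the constant component of f gives fᵀAf ≥ kη²|X| − θkη(1−η)|X| ≥ k(η−θ)|F|. □

Thus, for large k, both disjoint cliques and good spectral expanders have a small sparse fraction.

## 3. INDEXING FRAMEWORK

We build one table for each radius r. Its hash function does not depend on the data. In effect, it adds Gaussian noise to the query and uses the result as a key. The data determines which keys receive a bucket and what each bucket holds. The task is to predict the keys of future queries using few buckets.

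Fix c > 2 and γ > 0. Choose κ ∈ (1, c−1) such that 1/(κ²−1) < 1/(c²−2c) + γ/2, and then a sufficiently small ε ∈ (0, 1/4). Set

$$D^2=\frac{4\ln n}{\kappa^2-1},\qquad h=(1+\varepsilon)\ln n+\frac{D^2}{4}.$$

Then

$$e^h=n^{1+\varepsilon+1/(\kappa^2-1)},\qquad 4h\le(1+\varepsilon)\kappa^2D^2. \tag{1}$$

We apply a Johnson–Lindenstrauss projection [13] to dimension m = Θ(ε⁻² ln n), rescale, and round to the lattice Λ = (εD/√m)Z^m. All radii share the projection. With probability at least 1−1/n, the images of all x, x′ ∈ X satisfy

$$(1-4\varepsilon)\frac Dr\|x-x'\|-\varepsilon D\;\le\;\|\tilde x-\tilde x'\|\;\le\;(1-\varepsilon)\frac Dr\|x-x'\|+\varepsilon D. \tag{2}$$

In particular, points within distance r have images within distance D. A volume comparison shows that a ball of radius D contains at most M = (5/ε)^m = n^{O(1)} lattice points. Sections 4.1–4.3 work with these images.

## 4. ALGORITHM AND ANALYSIS

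### 4.1 Measuring How Well a Point Is Served

#### 4.1.1 Surprise

Let ν be a finitely supported measure on R^m, with total mass |ν|. Let φ be the standard Gaussian density.

**DEFINITION 3. (Surprise)** *For x, g ∈ R^m, put*

$$Z_\nu(x,g)=\sum_z\nu(z)\,e^{\,g\cdot(z-x)-\|z-x\|^2/2}=\frac{(\nu*\varphi)(x+g)}{\varphi(g)}.$$

*The surprise of x is s_ν(x) = −E ln Z_ν(x,g), where g is standard Gaussian. It is infinite if ν = 0.*

Increasing ν can only decrease the surprise, and s_ν(x) ≤ ln(1/ν(x)). We will see that about e^h buckets serve any query of surprise at most h.

Given a path (Y_t), 0 ≤ t ≤ 1, let u_t be the mean of the probability measure proportional to ν(z)·exp(z·Y_t − t‖z‖²/2). Suppose that Y_t = tx + W_t for a standard Brownian motion W. Then

$$Z_t=\sum_z\nu(z)\,e^{\,W_t\cdot(z-x)-t\|z-x\|^2/2}$$

satisfies dZ_t = Z_t(u_t−x)·dW_t. By Itô's formula,

$$\ln Z_\nu(x,W_1)=\ln|\nu|+\int_0^1(u_t-x)\cdot dW_t-\frac12\int_0^1\|u_t-x\|^2\,dt. \tag{3}$$

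#### 4.1.2 The Gain from Neighbors

For a probability measure π, Jensen's inequality gives s_π(x) ≤ ½E_{z∼π}‖z−x‖². This is the estimate that corresponds to radius search. The same right-hand side can in fact pay for both x and a typical point of π.

**THEOREM 1 (SHARED SURPRISE).** *For every finitely supported probability measure π and every point x,*

$$s_\pi(x)+\mathbb E_{z\sim\pi}\,s_\pi(z)\le\tfrac12\,\mathbb E_{z\sim\pi}\|z-x\|^2 .$$

PROOF. Draw z from π, independently of W, and let Y_t = tz + W_t. By Bayes' rule, u_t is the conditional mean of z given the path up to time t. Write I = E s_π(z). Taking expectations in (3) gives Duncan's identity [8]:

$$I=\tfrac12\int_0^1\mathbb E\|z-u_t\|^2dt.$$

Let π₁ be the conditional law of z given the whole path. Since π₁(z)/π(z) = 1/Z_π(z,W₁), we also have E KL(π₁‖π) = I.

The innovation process G_t = Y_t − ∫₀ᵗ u_v dv is a continuous martingale in the filtration of Y, with the same quadratic covariation as W. By Lévy's characterization it is a Brownian motion. So G₁ is a standard Gaussian vector determined by the path Y. Moreover, G₁ = W₁ + ∫₀¹(z−u_t)dt, and hence

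$$\mathbb E[G_1\cdot z]=\int_0^1\mathbb E[(z-u_t)\cdot z]\,dt=\int_0^1\mathbb E\|z-u_t\|^2dt=2I.$$

For each path, the Gibbs variational inequality gives

$$\ln Z_\pi(x,G_1)\ge\sum_{z'}\pi_1(z')\Big(G_1\cdot(z'-x)-\tfrac12\|z'-x\|^2\Big)-\mathrm{KL}(\pi_1\|\pi).$$

Taking expectations yields −s_π(x) ≥ 2I − ½E‖z−x‖² − I. □

**LEMMA 2.** *Suppose that x and all points of a set C ⊆ B(x,D) have surprise greater than h under ν. Then ν(C) ≤ e^{D²/4−h} = n^{−1−ε}.*

PROOF. Assume w = ν(C) > 0, and let π be ν conditioned on C. Since ν ≥ wπ, we have s_ν ≤ s_π + ln(1/w) everywhere. By Theorem 1,

$$2h<s_\nu(x)+\mathbb E_{z\sim\pi}s_\nu(z)\le D^2/2+2\ln(1/w).\qquad\square$$

The term D²/4, in place of the D²/2 given by Jensen's inequality, is the source of our factor of two.

### 4.2 Weight Selection

We learn ν in one pass, with a promotion step in the style of Winnow [15]. The algorithm uses a *test* of a point z against the current ν. A correct test answers *low* if s_ν(z) ≤ h and *high* if s_ν(z) > h+2. Either answer is allowed in between.

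**Algorithm 1: LEARN**

```
Input: lattice points x_1, ..., x_n
1  ν ← 0
2  for i = 1 to n do
3      if x_i tests high then
4          C ← { z in Λ ∩ B(x_i, D) : z tests high }
5          foreach z in C do  ν(z) ← max( n^ε · ν(z), 1/(nM) )
6  return ν
```

Let ν_i be the measure after i steps. For a sequence x₁, …, x_{n+1}, call x_i *unserved* if s_{ν_{i−1}}(x_i) > h+2. Fix an integer constant L₀ ≥ 1 + ln M/(ε ln n). One can take L₀ = O(ε⁻³ log(1/ε)).

**THEOREM 2 (SPARSITY OF UNSERVED POINTS).** *Suppose all tests are correct. For every input sequence, |ν_n| ≤ 2, and each unserved point has fewer than L₀ earlier unserved points within distance D.*

PROOF. By Lemma 2, one execution of line 5 adds mass at most n^ε·ν(C) + |C|/(nM) ≤ 2/n. This proves the first claim.

Let x_i be unserved. Surprise never increases, so x_i tests high at every earlier step. Each earlier unserved point within distance D also tests high on arrival, and therefore puts x_i into its set C. After L₀ such steps,

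$$\nu(x_i)\ge n^{\varepsilon(L_0-1)}/(nM)\ge 1/n.$$

The surprise of x_i would then be at most ln n < h, a contradiction. □

### 4.3 Table Construction

Throughout this subsection, 0 < |ν| ≤ 2. We show that a query of low surprise is likely to find a bucket, and that the bucket can be filled with good answers.

#### 4.3.1 Locating the Query

**LEMMA 3.** *For every x, Var ln Z_ν(x,g) ≤ 4(s_ν(x)+m+1). If s_ν(x) ≤ h+2 and Y_t = tx + W_t, then with probability 1−o(1),*

$$Z_\nu(x,W_1)\ge e^{-h}n^{-\varepsilon}\quad\text{and}\quad\int_0^1\|u_t-x\|^2dt\le2h(1+3\varepsilon).$$

PROOF. Let π′ be the probability measure proportional to the terms of Z = Z_ν(x,g), and let u be its mean. The gradient of ln Z with respect to g is u−x. We have

$$\ln Z=g\cdot(u-x)-\tfrac12\mathbb E_{\pi'}\|z-x\|^2-\sum_z\pi'(z)\ln\frac{\pi'(z)}{\nu(z)}\le\|g\|^2-\tfrac14\|u-x\|^2+\ln2 .$$

Therefore E‖u−x‖² ≤ 4(s_ν(x)+m+1), and the Gaussian Poincaré inequality gives the variance bound. If s_ν(x) ≤ h+2, the variance is O(log n), and Chebyshev's inequality gives the first estimate.

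Let A = ∫‖u_t−x‖²dt, and let J be the stochastic integral in (3). The variable exp(εJ − ε²A/2) has mean at most 1. Hence J ≤ εA/2 + ε⁻¹ ln ln n with probability 1−o(1). Combining this with (3) and the first estimate,

$$(1-\varepsilon)A/2\le h+\varepsilon\ln n+O(\ln\ln n).$$

The second estimate follows because ln n ≤ h and ε < 1/4. □

#### 4.3.2 The Hash Function

We use the Poisson functional representation of a channel [14], applied in blocks so that it is fast to evaluate. Put b = ⌈√(ln n)⌉, take m to be a multiple of b, and split the coordinates into blocks of size b. Write φ_b for the standard Gaussian density on R^b.

For each block, independently draw a unit-intensity Poisson process of pairs (y,τ) in [0,b)^b × (0,1]. Extend it periodically to all y ∈ R^b. Given a block x of the query, choose the pair that minimizes τ/φ_b(y−x) among those with y−x ∈ [−b/2,b/2)^b. This examines O(b^b) = n^{o(1)} pairs with probability 1−o(1), simultaneously for all blocks.

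A *key* is a choice of one pair from each block. It has a position y ∈ R^m and marks τ₁, …, τ_{m/b}. Its *weight* is (ν∗φ)(y)/∏τ_l. Call it *heavy* if all its marks are at least e^{−4b} and its weight is at least e^{−h}n^{−2ε}.

**LEMMA 4.** *The expected number of heavy keys is at most e^h·n^{2ε+o(1)}. For a fixed x, the position of its key is within total variation distance o(1) of x+g, with g standard Gaussian. If s_ν(x) ≤ h+2, its key is heavy with probability 1−o(1).*

PROOF. Each periodic process has Lebesgue intensity, and the blocks are independent. So the expected total weight of the keys whose marks are all at least e^{−4b} is

$$|\nu|\Big(\int_{e^{-4b}}^1\frac{d\tau}{\tau}\Big)^{m/b}\le2(4b)^{m/b}=n^{o(1)}.$$

This proves the first claim.

Inside the window examined by x, each process has the same law as a unit Poisson process on R^b × (0,∞). For the latter process, the substitution ξ = τ/φ_b(y−x) gives intensity φ_b(y−x) dy dξ. The global minimizer in block l therefore has a standard Gaussian offset g_l and an independent exponential value ξ_l of mean 1.

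Except with probability e^{−Ω(b)}, we have ‖g_l‖² ≤ 4b and e^{−b} ≤ ξ_l ≤ b. The global minimizer then lies in the window, and its mark lies in [e^{−4b},1]. A union bound over the blocks proves the second claim.

On this event the key has weight Z_ν(x,g)/∏ξ_l. The product has mean 1, so it is at most n^ε with probability 1−o(1). Lemma 3 completes the proof. □

#### 4.3.3 Filling the Buckets

Draw one standard Brownian bridge (W°_t) and ⌈ln n⌉ independent uniform times in [0,1]. All buckets share them. For a key at position y, compute the centers u_t from the path Y_t = ty + W°_t.

Put ϱ² = 2h(1+3ε)(1+ε). Call a lattice point *eligible* if at least k data images lie within distance D of it.

**Algorithm 2: INDEX**

```
1  foreach heavy key do
2      foreach sampled time t do
3          choose a maximal set of eligible points in B(u_t, ϱ)
           with pairwise distances above ϱ·sqrt(2(1+ε))    /* pivots */
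4          for each pivot, add to the bucket k data points within D of it
5      write the bucket to the slot of this key
```

Slots are assigned by a pairwise independent hash into a table of size ⌈e^h·n^{3ε}⌉. If keys collide, one bucket is kept. A stored point consists of its identity and its projected coordinates.

**LEMMA 5.** *Every bucket has O(k log n) points. Let x be eligible, with s_ν(x) ≤ h+2. With probability 1−o(1), the slot read by x contains k distinct points whose images are within (1+O(ε))(κ+1)D of x.*

PROOF. For j points in a ball of radius ϱ, the squared pairwise distances sum to at most j²ϱ². A set of j pivots thus satisfies (j−1)(1+ε) ≤ j, so j ≤ 1+1/ε. This bounds the bucket size.

By Lemma 4, with probability 1−o(1) the key of x is heavy and shares its slot with no other heavy key. Its position can be coupled with x+g, and then the path Y has the law of tx + W_t.

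By Lemma 3, with probability 1−o(1) the times with ‖u_t−x‖ ≤ ϱ have measure at least ε/(1+ε). One of the sampled times is among them with probability 1−o(1). At that time x is a candidate in line 3. By maximality, some pivot is within ϱ√(2(1+ε)) of x. The k points of this pivot are within

$$\varrho\sqrt{2(1+\varepsilon)}+D\le(1+O(\varepsilon))(\kappa+1)D$$

of x, by (1). □

### 4.4 Cost Analysis

A query reads one slot in each table. It returns the k distinct candidates that are nearest to it in projected distance.

**THEOREM 3 (HELD-OUT QUERIES).** *For every c > 2 and γ > 0 there are constants ε > 0 and L with the following property. Let X be any n+1 points in R^d. Suppose we are given H radii such that each x ∈ X has a given radius in [r_k(x), (1+ε)r_k(x)]. In expected polynomial time we can build H tables, each with at most*

$$n^{\,1+\frac1{c^2-2c}+\gamma}$$

*buckets of O(k log² n) words. A query reads one bucket per table, and takes time H(d+k)n^{o(1)} with probability 1−o(1). A held-out query receives a c-approximate answer with probability at least 1 − Hσ_L(X) − o(1).*

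If all k-NN distances lie in [r_min, r_max], with r_min > 0, then H = O(1+log(r_max/r_min)) radii suffice.

PROOF. Take L = 2L₀, and run Algorithm 1 on the data in random order. Together with the query x_{n+1}, this gives a uniformly random ordering of X. The space bound follows from (1) for small ε. The query time follows from Section 4.3.

*Failure probability.* Assign each x ∈ X to one of its given radii. Let X_r be the set assigned to r, and let F_r be the points of X_r that are unserved in the run for r.

Suppose (2) holds and all tests are correct. Every k-NN edge inside F_r has length at most r, so it joins images within distance D. By Theorem 2 there are at most L₀|F_r| such unordered pairs, and hence at most L|F_r| directed edges. Thus |F_r| ≤ σ_L(X)(n+1).

For every i ≤ n+1, monotonicity and exchangeability give

$$\begin{aligned}\Pr[x_{n+1}\in F_r]&\le\Pr\big[x_{n+1}\in X_r,\ s_{\nu_{i-1}}(\tilde x_{n+1})>h+2\big]\\&=\Pr[x_i\in F_r].\end{aligned}$$

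Average over i and sum over r. The query is unserved at its assigned radius with probability at most Hσ_L(X)+o(1).

Otherwise Lemma 5 applies at that radius, because the image of the query is eligible by (2). By (2) again, the points returned are within (1+O(ε))(κ+1)·r_k(q) of q. Since κ+1 < c, this is at most c·r_k(q) for small ε.

*Construction time.* For each radius, there are at most nM points in the support of ν and at most nM eligible points. There are O(nM) tests. To test z, average −ln Z_ν(z,g) over independent samples and compare the result with h+1. By the variance bound in Lemma 3, a test with T samples errs with probability O((log n)/T). Polynomially many samples therefore make all tests correct with probability 1−1/n.

It remains to list the heavy keys. Such a key has (ν∗φ)(y) ≥ e^{−h−4m}n^{−2ε} = n^{−O(1)}. Its position is therefore within R = O(√(log n)) of a support point. For each support point, enumerate the keys within distance R, one block at a time. The expected number of partial keys at any stage is the volume of a ball of radius R. In every dimension this volume is at most e^{πR²} = n^{O(1)}. □

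### 4.5 Exact Search under Density Continuity

Theorem 3 allows arbitrarily crowded neighborhoods, but covers only the fast-query end of the trade-off. When the neighborhood of the query is not crowded, we can use explicit centers. This gives exact answers, the whole trade-off, and a guarantee for each individual query.

Let P be the data set, and write N(x,t) = |P ∩ B(x,t)|. The first condition below is the λ-continuity of [10], stated for observed counts.

**DEFINITION 4. (Continuous and Separated Queries)** *Let r = r_k(q). The query q is λ-continuous if N(o,t) ≤ λ(N(q,t)+1) for all o ∈ P ∩ B(q,r) and all t ≤ r. It is (c,K)-separated if N(q,cr) ≤ K.*

**THEOREM 4 (EXACT k-NN).** *Fix c ≥ 3, λ ≥ 1 and 1 < c′ < √(2c²−1). There are constants j and k₀ such that the following holds for k ≥ k₀. Given K and an interval [r_min, r_max], put H = 1+log(r_max/r_min). One can build O(HK^j log n) indices for c′-approximate radius search, each on at most nK^j points of R^{d+1}, together with a list of K points for each data point.*

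*Let q be λ-continuous and (c,K)-separated, with r_k(q) in the given interval. One search in each index, followed by a scan of one list per search, finds its exact k-NN with probability at least 1−1/n.*

PROOF. Let j ≥ 4 be a large integer. In this proof ε = 1/j, and k₀ = (jλ)^j.

*Indexing.* The list of a data point consists of its K nearest data points, including itself. A *group* is a set of j data points that all appear in one another's lists. Each point belongs to at most K^{j−1} groups. For a group {p₁, …, p_j}, let z be its centroid and let V = (1/j)Σ‖p_l−z‖².

Consider the radii t that are integer powers of 1−ε and lie in [r_min/4, 2r_max]. Put V_t = (1−ε)³t²/2. For each t we use two search instances:

- (a) the set P, with radius t;
- (b) the points (z, √(V−V_t)) of all groups with V ≥ V_t, with radius √(t²−V_t).

In (b) the query is (q,0). Its squared distance to the point of a group is

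$$\frac1j\sum_l\|q-p_l\|^2-V_t. \tag{4}$$

*A useful item exists.* Let r = r_k(q), let t₀ be the smallest of our radii that is at least r, and put t_i = (1−ε)^i·t₀. Then t₁ < r and t_j < r/2. Let A₀ = P ∩ B(q,r), and let A_i = P ∩ B(q,t_i) for 1 ≤ i ≤ j.

For p ∈ A₀ we have A₀ ⊆ B(p,2r) ⊆ B(q,cr). By separation, the list of p contains all of A₀. It is therefore enough to find one point of A₀.

If A_j is nonempty, instance (a) with radius t_j has a point of A₀ within its radius. It has at most K items within c′ times that radius, because c′t_j < cr.

Otherwise |A₀|+1 > (jλ)^j(|A_j|+1). So some i < j satisfies

$$|A_i|+1>j\lambda(|A_{i+1}|+1).$$

By continuity, each point of A_i has at most λ(|A_{i+1}|+1) data points within distance t_{i+1}. A greedy choice thus gives j points of A_i at pairwise distances greater than t_{i+1}. They form a group. With t = t_i, its variance satisfies

$$V=\frac1{j^2}\sum_{l<l'}\|p_l-p_{l'}\|^2\ge\frac{j-1}{2j}(1-\varepsilon)^2t^2=V_t .$$

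By (4), this group lies within the radius of instance (b).

Any group within c′ times that radius has mean squared distance to q at most V_t + c′²(t²−V_t). As ε → 0, this bound divided by t² tends to (1+c′²)/2 < c². For large j it is therefore at most c²(1−ε)²t² ≤ c²r². Such a group has a member in B(q,cr), so there are at most K^j of them.

*Finding the item.* Split each instance at random into 10K^j parts, and index each part. With probability at least 0.9, the useful item is the only valid answer in its part. It is then returned with probability at least 2/3. Repeat O(log n) times. For each returned point or group, scan the list of one member, and output the k nearest points seen. □

If K and H are n^{o(1)}, we can apply Fact 1 with c² replaced by any number below 2c²−1. In particular, for every γ > 0 and large enough k, we get space O(dn^{1+ρ}) and query time O(dn^ρ), where ρ = 1/(4c²−3)+γ.

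## 5. LOWER BOUNDS AND COMPARISON

### 5.1 One Lookup

**THEOREM 5 (SPACE LOWER BOUNDS).** *Fix c > 1 and L. Consider indices that are given a radius r ≥ max_x r_k(x) and read one cell of n^{o(1)} bits. With probability 0.9, they must name one data point within cr of a held-out query. For suitable k = polylog n:*

*(a) they need n^{1+1/(c²−1)−o(1)} cells, even when σ_L(X) = o(1) and every r_k(x) is (1−o(1))r;*

*(b) they need n^{1+(2c²−1)/(c²−1)²−o(1)} cells if X is unrestricted.*

PROOF. Take an instance of Fact 2, and call its n₀ points centers. Put v = ⌈ln n₀⌉ and n = n₀v⁴.

(a) Generate n data points independently in the same way as the query. The assignment of data points to centers is public randomness. The n+1 points are exchangeable, so the query is a held-out query.

With probability 1−o(1), all squared distances inside a cluster are (2±o(1))d(1−β²), and all those between clusters are (2±o(1))d. All cluster sizes are v⁴ ± v³. Let r² = (2+o(1))d(1−β²) and k = v⁴−v³−1.

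Each point has a k-NN edge to all but O(v³) members of its cluster. By Cauchy–Schwarz, a set of density η spans at least ηv⁴ − O(v³) edges per point. Hence σ_L(X) = O(1/v).

If β² > 1−1/c², a correct answer lies in the cluster of the query and identifies its center. By Fact 2, this needs n^{1/β²−o(1)} cells. Let β² decrease to 1−1/c².

(b) Make each sample an exact copy of a random center with probability 1/2, and a noisy copy otherwise. Take k = ⌊v⁴/4⌋ and r² = (2+o(1))d(1−β). With probability 1−o(1), every center has more than k exact copies, and every r_k(x) is at most r.

Conditioned on a noisy query, the index succeeds with probability at least 0.8−o(1). If β > 1−1/c², its answer identifies the center. Apply Fact 2 and let β decrease to 1−1/c². □

The instances in (a) satisfy Theorem 3 with H = 1. So on single-scale data with σ_L = o(1) and k = n^{o(1)}, the leading term 1/c² of our overhead exponent is optimal for one lookup. On unrestricted data it is at least 2/c².

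**Table 1: Overhead exponent ρ for space n^{1+ρ} and one lookup, omitting γ**

| c | Unrestricted, lower bound | Theorem 3 | Small σ_L, lower bound |
|---|---|---|---|
| 4 | 0.1378 | 0.1250 | 0.0667 |
| 10 | 0.0203 | 0.0125 | 0.0101 |
| 20 | 0.00502 | 0.00278 | 0.00251 |

### 5.2 A Converse for Exact Search

**THEOREM 6 (CONVERSE REDUCTION).** *Let c ≥ 3. Consider radius search under the promise that one point is within distance 1 of the query and all others are farther than √(2c²−1). For every k, this problem reduces to exact k-NN search on kn points with a 1-continuous, (c,k)-separated query.*

PROOF. Replace each point p by (p,e₁), …, (p,e_k) ∈ R^{d+k}, where the e_i are the unit vectors. Replace q by (q,0). The k copies of the near point are at a common distance r ≤ √2. All other points have squared distance greater than 2c² ≥ c²r². This gives separation.

Around a copy of the near point, a ball of radius t < √2 contains no other data point. If t = r = √2, the ball contains k data points, as does the ball around the query. This gives continuity. □

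## 6. RELATED WORK

LSH is due to Indyk and Motwani [12], and the standard reduction from nearest neighbor search to radius search appears in [11]. Andoni and Indyk [3] obtained the Euclidean exponent 1/c². Data-dependent hashing reduced it to 1/(2c²−1) [5], and [4] gave the full trade-off with matching lower bounds. Their single-cell bound builds on Panigrahy, Talwar and Wieder [16]. Ahle, Aumüller and Pagh [1] report t neighbors in time O(t(n/t)^ρ), which leaves the exponent unchanged when t = n^{o(1)}.

Selective hashing [10] supplies our question and the continuity condition. It bounds the overhead of k-NN search relative to radius search. Andoni and Beaglehole [2] optimize hash functions for a given data set while keeping worst-case guarantees. Daliri et al. [7] prove worst-case guarantees for graph-based search, again through a reduction to fixed radii. The hubs that our assumptions limit were studied in [17]. We know of no earlier work that improves the exponents of [4] from a condition on the k-NN graph or from density continuity.

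Several of our tools are borrowed. Andoni, Razenshteyn and Shekel Nosatzki [6] combine data-independent hashing with pivots stored near a mean, and our pivots follow that idea. The hash function is a blockwise form of [14], in the spirit of ball carving [3]. Theorem 1 combines Duncan's identity with the classical innovation process. Similar couplings appear in Eldan's work on Gaussian width [9]. We have not seen this inequality stated, and our main claim of novelty is its use for indexing.

## 7. CONCLUSION

The cost of general-purpose radius search is not a barrier for k-NN queries that resemble their neighbors. For held-out queries on data with a small sparse fraction and few scales, the one-lookup overhead exponent halves as c grows, and no larger gain is possible. For continuous, separated queries, the whole trade-off improves.

These results are asymptotic. The constants L and k₀ are large, as is the degree of the construction time in Theorem 3. Two questions remain open: the exact one-lookup exponent for fixed c, and whether the balanced exponent can be improved without separation.

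## 8. REFERENCES

[1] T. D. Ahle, M. Aumüller, and R. Pagh. Parameter-free locality sensitive hashing for spherical range reporting. In *SODA*, 2017.

[2] A. Andoni and D. Beaglehole. Learning to hash robustly, guaranteed. In *ICML*, 2022.

[3] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*, 2006.

[4] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017. arXiv:1608.03580.

[5] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

[6] A. Andoni, I. Razenshteyn, and N. Shekel Nosatzki. LSH Forest: Practical algorithms made theoretical. In *SODA*, 2017.

[7] M. Daliri, M. Daneshvaramoli, P. Dutta, E. Liberty, C. Musco, C. Musco, and T. Suel. On worst-case guarantees for graph-based nearest-neighbor search. arXiv:2610.38133, 2026.

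[8] T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

[9] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.

[10] J. Gao, H. V. Jagadish, B. C. Ooi, and S. Wang. Selective hashing: Closing the gap between radius search and k-NN search. In *KDD*, 2015.

[11] S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 2012.

[12] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, 1998.

[13] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[14] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

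[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[16] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

[17] M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 2010.
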